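\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

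\begin{document}

\title{\textbf{Drift estimation for fractional stochastic heat equations: exact Berry--Esseen rates and Edgeworth expansions}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} We determine the exact speed of the central limit theorem for the maximum likelihood estimator (MLE) of the drift of a fractional stochastic heat equation, in the Wasserstein, Kolmogorov and total variation distances. When $N$ Fourier modes are observed on $[0,T]$, the three distances have order $T^{-1/2}N^{-\alpha/d-1/2}+T^{-1}N^{-2\alpha/d}$, and we compute the leading constants. Normalizing by the Fisher information removes the second term and gives Edgeworth expansions of every order, uniformly in $T$ and $N$. When the modes are sampled at $M$ equidistant times, we find the exact rate for the discretized MLE, and show that its central limit theorem holds if and only if $T^{3/2}N^{3\alpha/d+1/2}/M\to0$. The MLE of the sampled data needs no condition on the time step: its exact rate is $(N\min(M,TN^{2\alpha/d}))^{-1/2}$.

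\section{Introduction}

This paper concerns the accuracy of the Gaussian approximation for estimators of the parameter $\theta>0$ in the equation
\begin{equation}\label{SPDE}
dY(t,x)=-\theta(-\Delta)^{\alpha}Y(t,x)\,dt+\sum_{n\ge1}\delta_n^{-\gamma}e_n(x)\,dw_n(t),\qquad Y(0,\cdot)=0,
\end{equation}
on $[0,T]\times G$. Here $G\subset\R^d$ is a smooth bounded domain, $\alpha>0$, $2\gamma>d$, and the $w_n$ are independent Brownian motions. The $e_n$ are orthonormal Dirichlet eigenfunctions of $-\Delta$, with eigenvalues $0<\delta_1^2\le\delta_2^2\le\cdots$. We write $\theta_0$ for the true parameter. Unless stated otherwise, the constants $c,C>0$ and those implied by $O(\cdot)$ and $\asymp$ depend only on $\theta_0$, $\alpha$ and $G$.

Put $a_n=\delta_n^{2\alpha}$, so that $a_n\asymp n^{2\alpha/d}$ by Weyl's law. The rescaled modes $v_n(t)=\delta_n^{\gamma}(Y(t),e_n)$ satisfy
\[
dv_n=-\theta_0a_nv_n\,dt+dw_n,\qquad v_n(t)=\int_0^te^{-\theta_0a_n(t-u)}dw_n(u).
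\]
If the first $N$ of them are observed on $[0,T]$, the MLE is $\hat\theta_{T,N}=-Q_{T,N}^{-1}\sum_{n=1}^Na_n\int_0^Tv_n\,dv_n$, and
\begin{equation}\label{ratio}
\theta_0-\hat\theta_{T,N}=\frac{E_{T,N}}{Q_{T,N}},\qquad E_{T,N}=\sum_{n=1}^Na_n\int_0^Tv_n\,dw_n,\qquad Q_{T,N}=\sum_{n=1}^Na_n^2\int_0^Tv_n^2\,dt.
\end{equation}
From now on sums over $n$ run from $1$ to $N$, $Z$ is a standard normal variable, and
\[
\psi=\frac{T}{2\theta_0}\sum_na_n,\qquad \tau=TN^{2\alpha/d}.
\]

For the asymptotic normality of $\hat\theta_{T,N}$ we refer to Huebner and Rozovskii \cite{HR} and to Cialenco, Delgado-Vences and Kim \cite{CDK}. The work closest to ours is that of Douissi and Alshahrani \cite{DA}, whose main theorem is the bound
\begin{equation}\label{old}
d_W\big(\sqrt\psi(\theta_0-\hat\theta_{T,N}),Z\big)\le C\,T^{-1/2}N^{-\min(2\alpha/d,\ \alpha/d+1/2)}.
\end{equation}
For the estimator discretized on $M$ time points they obtain the same bound with the additional term $T^{3/2}N^{3\alpha/d+1/2}/M$. Upper bounds for related parabolic equations are given in \cite{MP,EAA21,EAA24}. Kim and Park proved two-sided Kolmogorov bounds for sequences of ratios of Gaussian functionals, with an application to the MLE in parabolic SPDEs \cite{KP17}, and an Edgeworth expansion for such ratios \cite{KP21}. Further bounds for ratios are in \cite{EA,Es}. Expansions of every order in total variation are known on a Wiener chaos \cite{MPS} and on finite sums of chaoses \cite{Ma}, but these results do not cover quotients such as \eqref{ratio}.

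Our purpose is to replace the upper bounds of \cite{DA} by exact asymptotics that are uniform in $T$, $N$ and $M$. Section 2 sets up the notation and states the expansion on which all the proofs rest.

In Section 3 we prove that, for large $\tau$ and for $d_*$ any of the Wasserstein, Kolmogorov and total variation distances,
\begin{equation}\label{new}
d_*\big(\sqrt\psi(\theta_0-\hat\theta_{T,N}),Z\big)\asymp\frac1{\sqrt T\,N^{\alpha/d+1/2}}+\frac1{TN^{2\alpha/d}},
\end{equation}
and we identify the leading constants (Theorem \ref{main} and Corollary \ref{regimes}). If $2\alpha<d$, this improves \eqref{old} by the factor $T^{-1/2}+N^{\alpha/d-1/2}$, which tends to zero as $T,N\to\infty$. If $2\alpha\ge d$ and $T\ge1$, it shows that the order in \eqref{old} is optimal. The second term of \eqref{new} comes only from the normalization, and disappears when $\psi$ is replaced by the Fisher information.

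In Section 4 the modes are sampled in time. Theorem \ref{euler} gives the exact rate for the discretized MLE and shows that the mesh condition of \cite{DA} is necessary. Theorem \ref{exact} dispenses with this condition by maximizing the likelihood of the sampled data. Likelihood inference from sampled data was studied by Piterbarg and Rozovskii \cite{PR} and by Markussen \cite{Mk}. What we add is the exact Berry--Esseen rate and the expansions, uniformly in the time step. The Appendix proves the expansion stated in Section 2.

\section{Tools from analysis on Wiener space}

Let $\mathcal H$ be a real separable Hilbert space carrying an isonormal Gaussian process. We identify symmetric kernels with self-adjoint Hilbert--Schmidt operators on $\mathcal H$. If $A$ has eigenvalues $\lambda_j$, its double Wiener integral is $I_2(A)=\sum_j\lambda_j(\xi_j^2-1)$, with independent standard normal $\xi_j$. We use the isometry $\E[I_2(A)I_2(B)]=2\tr(AB)$ and the hypercontractivity inequality $\|I_2(A)\|_{L^q}\le(q-1)\|I_2(A)\|_{L^2}$, $q\ge2$; see \cite[Chapter 2]{NP}. For complex $z$ with $2|\Re z|\,\|A\|_{\op}<1$,
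\begin{equation}\label{laplace}
\E e^{zI_2(A)}=\prod_je^{-z\lambda_j}(1-2z\lambda_j)^{-1/2}.
\end{equation}
We extend $I_2$ by complex linearity. Concavity of the logarithm gives
\begin{equation}\label{concave}
\prod_j(1+yx_j)\ge(1+y\bar x)^{\sum_jx_j/\bar x}\qquad\text{for }y\ge0,\quad 0\le x_j\le\bar x.
\end{equation}

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\cL(F)$ be the law of $F$. With $\nu=\cL(F)-\cL(Z)$, the three distances are
\[
d_W(F,Z)=\int_\R|\nu(-\infty,x]|\,dx,\qquad d_{Kol}(F,Z)=\sup_x|\nu(-\infty,x]|,\qquad d_{TV}(F,Z)=\tfrac12|\nu|(\R).
\]
For a signed measure $\nu$ put $\|\nu\|_{(p)}=\int(1+|x|)^p\,|\nu|(dx)$. For a real polynomial $g$ of degree at most two, let $|g|$ be the sum of the absolute values of its coefficients, and let $\mu_g$ be the signed measure with distribution function $\Phi+g\varphi$. Set
\[
D_W(g)=\int_\R|g|\varphi,\qquad D_{Kol}(g)=\sup_\R|g\varphi|,\qquad D_{TV}(g)=\frac12\int_\R|(g\varphi)'|,
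\]
where the absolute values in these three formulas are pointwise.

\begin{lemma}\label{dist}
The following hold with absolute constants.
\begin{itemize}
\item[(i)] $|d_*(F,Z)-D_*(g)|\le\|\cL(F)-\mu_g\|_{(1)}$ and $D_*(g)\asymp|g|$. Also $\|\mu_g-\mu_{\tilde g}\|_{(1)}\le C|g-\tilde g|$.
\item[(ii)] If $|s|,|b|\le1/2$ and $\tilde g(x)=g(x)-sx-b$, then
\[
\|\cL((1+s)F+b)-\mu_{\tilde g}\|_{(1)}\le2\|\cL(F)-\mu_g\|_{(1)}+C(|g|+|s|+|b|)^2.
\]
\end{itemize}
\end{lemma}

\begin{proof}
On measures of total mass zero, the expressions defining the distances are norms dominated by $\|\cdot\|_{(1)}$. The triangle inequality gives the first claim of (i), and the other two follow from the equivalence of norms in dimension three.

For (ii), taking the image under $x\mapsto(1+s)x+b$ multiplies $\|\cdot\|_{(1)}$ by at most $2$, and turns a density $f$ into $(1+s)^{-1}f((x-b)/(1+s))$. Apply Taylor's formula in $(s,b)$. For $f=\varphi$ the image is $\varphi-((sx+b)\varphi)'$, up to an error $O(s^2+b^2)$ in $\|\cdot\|_{(1)}$. For $f=(g\varphi)'$ it is $f$, up to an error $O(|g|(|s|+|b|))$.
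\end{proof}

Consider a family of random variables $F$, each with a number $\eta>0$ and a polynomial $g$. We write $F\in\cE(\eta,g)$ if there are real polynomials $p_j$ of degree at most $3j$, with coefficients bounded by $C_j$ and with $\eta p_1\varphi=(g\varphi)'$, such that for all integers $k,p\ge1$
\begin{equation}\label{edge}
\Big\|\cL(F)-\Big(1+\sum_{j=1}^k\eta^jp_j(x)\Big)\varphi(x)\,dx\Big\|_{(p)}\le C_{k,p}\,\eta^{k+1}\qquad\text{whenever }\eta\le\eta_{k,p}.
\end{equation}
The positive constants $C_j,C_{k,p},\eta_{k,p}$ must be the same for the whole family. In particular, for small $\eta$ we have $|g|\le C\eta$ and $\|\cL(F)-\mu_g\|_{(1)}\le C\eta^2$.

Each of our estimators solves an equation whose random part lies in the second chaos. The next two propositions are proved in the Appendix.

\begin{proposition}\label{root}
Let $K\ge1$, $R=\eta^{-1/4}$ and $U(x)=I_2(A(x))-m(x)$. Here $A(x)$ is a finite linear combination of fixed self-adjoint Hilbert--Schmidt operators. Its coefficients and the function $m$ are holomorphic near the disc $|x|\le1/(K\eta)$ and real for real $x$. Assume that:
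\begin{itemize}
\item[(a)] on this disc, $\|A(x)\|_{\HS}\le K$, $\|A(x)\|_{\op}\le K\eta$ and $|m(x)|\le K/\eta$;
\item[(b)] $m(0)=0$, $m'(0)=1$ and $2\tr A(0)^2=1$;
\item[(c)] for all $k,p\ge1$ there is $K_{k,p}$ such that, if $\eta\le1/K_{k,p}$, then $U(F)=0$ almost surely on $\{|F|\le R\}$ and $\E[(1+|F|)^p\one_{\{|F|>R\}}]\le K_{k,p}\eta^{k+1}$.
\end{itemize}
Then $F\in\cE(\eta,g)$, with constants depending only on $K$ and the $K_{k,p}$, where
\begin{equation}\label{gformula}
g(x)=\tfrac43\tr A(0)^3\,(1-x^2)+\Big(\tfrac12m''(0)-2\tr\big(A(0)A'(0)\big)\Big)x^2.
\end{equation}
\end{proposition}

\begin{proposition}\label{quot}
Let $K\ge1$, and let $A,B$ be self-adjoint, with $2\tr A^2=1$, $B\ge0$, $\tr B=1$, $\|A\|_{\op}\le K\eta$ and $\|B\|_{\op}\le K\eta^2$. Then, with constants depending only on $K$,
\[
\frac{I_2(A)}{1+I_2(B)}\in\cE(\eta,g),\qquad g(x)=\tfrac43\tr A^3\,(1-x^2)+2\tr(AB)\,x^2.
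\]
\end{proposition}

\section{Exact Berry--Esseen rates for the MLE: continuous time observations}

Put $u_n=2\theta_0a_nT$, so that $\psi=\sum_nu_n/(4\theta_0^2)$. The Fisher information is
\[
\cI=\E Q_{T,N}=\frac1{4\theta_0^2}\sum_n(u_n-1+e^{-u_n}).
\]
The rates are expressed through
\begin{gather*}
\eps=\frac1{\theta_0\sqrt\psi},\qquad \rho=1-\frac{\cI}{\psi}=\frac{\sum_n(1-e^{-u_n})}{\sum_nu_n},\\
\chi=\frac{\sum_n\big(u_n-2+(u_n+2)e^{-u_n}\big)}{4\theta_0^3\,\cI^{3/2}},\qquad \eta_{T,N}=\frac{\min(1/\theta_0,Ta_N)}{\sqrt{\cI}},
\end{gather*}
and the numbers
\[
c_W=1,\qquad c_{Kol}=\frac1{\sqrt{2\pi e}},\qquad c_{TV}=\frac{4e^{-1/2}-1}{2\sqrt{2\pi}}.
\]

\begin{theorem}\label{main}
Let $\alpha>0$, $\theta_0>0$, $d\ge1$, $T>0$, $N\ge1$ and $*\in\{W,Kol,TV\}$.
\begin{itemize}
\item[(i)] There are absolute constants $c,C>0$ such that, if $\eps+\rho\le c$, then
\[
\Big|d_*\big(\sqrt\psi(\theta_0-\hat\theta_{T,N}),Z\big)-D_*\Big(\frac\eps2(1+x^2)-\frac\rho2x\Big)\Big|\le C(\eps+\rho)^2.
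\]
Consequently there is $\tau_0=\tau_0(\theta_0,\alpha,G)$ such that \eqref{new} holds whenever $TN^{2\alpha/d}\ge\tau_0$.
\item[(ii)] With absolute constants, $\sqrt{\cI}(\theta_0-\hat\theta_{T,N})\in\cE\big(\eta_{T,N},\frac\chi2(1+x^2)\big)$. Consequently, as soon as $N(1+\tau)$ is large enough,
\[
d_*\big(\sqrt{\cI}(\theta_0-\hat\theta_{T,N}),Z\big)=c_*\chi+O(\chi^2),\qquad \chi\asymp\big(N+TN^{2\alpha/d+1}\big)^{-1/2}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
We first determine the sizes of the four parameters.

\begin{lemma}\label{sizes}
For all $T>0$ and $N\ge1$,
\[
\eps\asymp(N\tau)^{-1/2},\qquad\rho\asymp\min(1,1/\tau),\qquad\chi\asymp\eta_{T,N}\asymp(N(1+\tau))^{-1/2}.
\]
If $\rho\le1/2$, then $\eta_{T,N}\le2\eps$ and $|\chi-\eps|\le C\eps\rho$ with $C$ absolute.
\end{lemma}

\begin{proof}
We have $u_n\le C\tau$ for all $n\le N$, and $u_n\ge c\tau$ for $n\ge N/2$. Moreover $1-e^{-u}\asymp\min(u,1)$, $u-1+e^{-u}\asymp\min(u^2,u)$, and
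\begin{equation}\label{integral}
u-2+(u+2)e^{-u}=\int_0^u(u-y)ye^{-y}dy\asymp\min(u^3,u).
\end{equation}
Summing over $n$ gives the stated orders. Next, $\eta_{T,N}\le\eps(1-\rho)^{-1/2}$. Finally, $0\le2-(u+2)e^{-u}\le2(1-e^{-u})$, so $1-2\rho\le(1-\rho)^{3/2}\chi/\eps\le1$.
\end{proof}

On $\mathcal H=L^2([0,T];\R^N)$ define the Volterra operator
\[
(Vf)_n(t)=a_n\int_0^te^{-\theta_0a_n(t-u)}f_n(u)\,du.
\]
Then $\|V\|_{\HS}^2=\cI$, and $\|V\|_{\op}\le\min(1/\theta_0,Ta_N)$ by Young's inequality. Writing $E_{T,N}$ as an iterated integral and applying the product formula to $v_n(t)^2$, we get
\[
E_{T,N}=I_2\big(\tfrac12(V+V^*)\big),\qquad Q_{T,N}=\cI+I_2(V^*V).
\]
By \eqref{ratio},
\begin{equation}\label{AB}
F:=\sqrt{\cI}(\theta_0-\hat\theta_{T,N})=\frac{I_2(A)}{1+I_2(B)},\qquad A=\frac{V+V^*}{2\sqrt{\cI}},\qquad B=\frac{V^*V}{\cI}.
\end{equation}
Thus Proposition \ref{quot} applies with $K=1$ and $\eta=\eta_{T,N}$.

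The $n$-th block of $V^2$ has kernel $a_n^2(t-u)e^{-\theta_0a_n(t-u)}\one_{\{u<t\}}$. Hence $\tr V^3=0$ and, by \eqref{integral},
\[
\tr(V^*V^2)=\sum_na_n^3\int_0^T(T-r)re^{-2\theta_0a_nr}dr=\tfrac12\chi\,\cI^{3/2}.
\]
It follows that $\tr A^3=6\tr(V^*V^2)/(8\cI^{3/2})=3\chi/8$ and $2\tr(AB)=\chi$. The polynomial of Proposition \ref{quot} is therefore $\frac\chi2(1-x^2)+\chi x^2=\frac\chi2(1+x^2)$.

The function $\frac12(1+x^2)\varphi(x)$ has integral $1$. Its only critical points are the maxima at $\pm1$, with value $\varphi(1)$, and the minimum at $0$, with value $\varphi(0)/2$. So $D_*(\frac12(1+x^2))=c_*$, and (ii) follows from Lemmas \ref{dist}(i) and \ref{sizes}.

For (i), write $\sqrt\psi(\theta_0-\hat\theta_{T,N})=(1+s)F$ with $s=(1-\rho)^{-1/2}-1=\rho/2+O(\rho^2)$. By Lemmas \ref{dist} and \ref{sizes},
\[
\big\|\cL\big(\sqrt\psi(\theta_0-\hat\theta_{T,N})\big)-\mu_g\big\|_{(1)}\le C(\eps+\rho)^2,\qquad g(x)=\frac\eps2(1+x^2)-\frac\rho2x.
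\]
Lemma \ref{dist}(i) gives the inequality in (i), together with $D_*(g)\asymp\eps+\rho$. For large $\tau$ we have $\eps+\rho\asymp(N\tau)^{-1/2}+\tau^{-1}$ and the quadratic error is negligible. This proves \eqref{new}.
\end{proof}

The two terms of \eqref{new} exchange roles at $T\asymp N^{1-2\alpha/d}$.

\begin{corollary}\label{regimes}
Let $\tau\to\infty$, and write $d_*$ for $d_*(\sqrt\psi(\theta_0-\hat\theta_{T,N}),Z)$.
\begin{itemize}
\item If $TN^{2\alpha/d-1}\to\infty$, for instance if $N$ is fixed, or if $T$ is fixed and $2\alpha>d$, then $d_*\sim c_*/(\theta_0\sqrt\psi)$.
\item If $TN^{2\alpha/d-1}\to0$, for instance if $T$ is fixed and $2\alpha<d$, then
\[
d_*\sim\frac{c_*'\,N}{4\theta_0^2\psi},\qquad c'_W=\frac1{\sqrt{2\pi}},\quad c'_{Kol}=\frac1{2\sqrt{2\pi e}},\quad c'_{TV}=\frac1{\sqrt{2\pi e}}.
\]
\item If $N\eps\to\lambda\in(0,\infty)$, for instance if $T$ is fixed and $2\alpha=d$, then $d_*\sim\frac\eps2D_*\big(1-\frac\lambda4x+x^2\big)$.
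\end{itemize}
\end{corollary}

\begin{proof}
Since $u_n\ge c\tau(n/N)^{2\alpha/d}$, we have $\sum_ne^{-u_n}=o(N)$. Hence $\rho\sim N\eps^2/4$ and $\rho/\eps\asymp(N/\tau)^{1/2}$. Apply Theorem \ref{main}(i), noting that $D_*(x/2)=c'_*$.
\end{proof}

\begin{remark}
The upper bound in \eqref{new} holds for all $N\ge1$ and $T\ge T_0>0$, with a constant that also depends on $T_0$. Indeed, if $\tau\le\tau_0$ then $N$ and $T$ are bounded, so it suffices to bound $\sqrt\psi\,\E|\theta_0-\hat\theta_{T,N}|\le\psi\|Q_{T,N}^{-1}\|_{L^2}$. Now $Q_{T,N}\ge Q_{T_0,1}$, and $Q_{T_0,1}$ dominates a positive multiple of a chi-square variable with five degrees of freedom.

Some restriction on small $T$ is needed, also in \eqref{old}. If $N\to\infty$ with $\tau$ constant, then $\rho$ stays away from zero. By Theorem \ref{main}(ii), the normalization $\sqrt{\cI}$ then gives a standard normal limit and $\sqrt\psi$ does not.
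\end{remark}

\begin{example}
Take $\alpha=1$. If $G=(0,\pi)$, then $a_n=n^2$ and, as $N\to\infty$ with $T\ge1$,
\[
d_W\big(\sqrt\psi(\theta_0-\hat\theta_{T,N}),Z\big)\sim\sqrt{\frac{6}{\theta_0TN^3}}.
\]
If $d=3$ and $T\ge1$, the bound \eqref{old} is $T^{-1/2}N^{-2/3}$. The true order is $T^{-1/2}N^{-5/6}+T^{-1}N^{-2/3}$, and it becomes $T^{-1/2}N^{-5/6}$ under the Fisher normalization.
\end{example}

\section{Maximum likelihood estimators from discrete observations}

The data are now $v_n(t_i)$ for $n\le N$ and $t_i=i\Delta_M$, $0\le i\le M$, where $\Delta_M=T/M$. Put
\[
s_n=\theta_0a_n\Delta_M,\qquad h=s_N\asymp\frac\tau M,\qquad S_n=\Delta_Ma_n^2\sum_{i=0}^{M-1}v_n(t_i)^2,\qquad S=\sum_nS_n.
\]
Then $M\sum_ns_n=2\theta_0^2\psi$ and
\begin{equation}\label{ES}
\E S_n=\frac{s_n}{2\theta_0^2}\sum_{i=0}^{M-1}(1-e^{-2is_n})=\frac{Ta_n}{2\theta_0}-\frac{1-e^{-u_n}}{4\theta_0^2}\cdot\frac{2s_n}{1-e^{-2s_n}}.
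\end{equation}
If $M\ge2$, at least a third of the indices in this sum satisfy $i\ge M/2$. Therefore
\begin{equation}\label{ESlow}
\E S_n\ge cMs_n\qquad\text{for }M\ge2,\ \tau\ge1,\ n\ge N/2.
\end{equation}

\subsection{Exact rate for the approximate estimator $\tilde\theta_{T,N,M}$}

For $M\ge2$, the estimator studied in \cite{CDK,DA} is
\[
\tilde\theta_{T,N,M}=-\frac1S\sum_na_n\sum_{i=1}^Mv_n(t_{i-1})\big(v_n(t_i)-v_n(t_{i-1})\big).
\]
Write $v_n(t_i)=e^{-s_n}v_n(t_{i-1})+\zeta_{n,i}$, where $\zeta_{n,i}=\int_{t_{i-1}}^{t_i}e^{-\theta_0a_n(t_i-t)}dw_n(t)$. This gives
\begin{equation}\label{dec}
\theta_0-\tilde\theta_{T,N,M}=\frac{\Lambda+\sum_nr_nS_n}{S},\qquad\Lambda=\sum_na_n\sum_{i=1}^Mv_n(t_{i-1})\zeta_{n,i},\qquad r_n=\theta_0\frac{e^{-s_n}-1+s_n}{s_n}.
\end{equation}
The discretization bias is measured by
\[
\beta=\frac{\theta_0^2\Delta_M\sum_na_n^2}{2\sum_na_n}\sqrt\psi\ \asymp\ \frac h\eps\ \asymp\ \frac{T^{3/2}N^{3\alpha/d+1/2}}M.
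\]

\begin{lemma}\label{reduce}
If $1/\tau$ and $h$ are small enough, then $\sqrt\psi(\theta_0-\tilde\theta_{T,N,M})=(1+\rho^\circ/2)F^\circ+\beta^\circ$, where $\rho^\circ$ and $\beta^\circ$ are deterministic and
\[
\rho^\circ=\rho+O(h+\rho^2),\qquad\beta^\circ=\beta(1+O(h+\rho)),\qquad\|\cL(F^\circ)-\mu_{\chi(1+x^2)/2}\|_{(1)}\le C(\eps^2+\eps\sqrt h).
\]
\end{lemma}

\begin{proof}
By \eqref{ES}, $\E S=\cI(1+O(h))$. Let $\bar r=\sum_nr_n\E S_n/\E S$. We have $0\le r_n\le\theta_0h/2$ and $r_n=\frac12\theta_0s_n(1+O(h))$. By \eqref{ES} again,
\[
\sum_n\tfrac12\theta_0s_n\E S_n=\beta\sqrt\psi+O(h\rho\psi)=\beta\sqrt\psi\,(1+O(\rho)).
\]
So $\beta^\circ:=\sqrt\psi\,\bar r$ has the stated form.

For $t\in[t_{i-1},t_i)$ set $(\tilde Vf)_n(t)=(Vf)_n(t_{i-1})$ and $(\Gamma f)_n(t)=e^{-\theta_0a_n(t_i-t)}f_n(t)$. Set also $(Df)_n=(r_n-\bar r)f_n$. The kernel of $\tilde V$ is nonnegative and at most $e^h$ times that of $V$. Hence
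\[
\|\tilde V\|_{\op}\le e^h/\theta_0,\qquad\|\tilde V\|_{\HS}^2=\E S,\qquad\|\Gamma-\Id\|_{\op}+\|D\|_{\op}\le Ch.
\]
For $t'\le t$ we have $\E(v_n(t)-v_n(t'))^2\le(1-e^{-\theta_0a_n(t-t')})/(\theta_0a_n)\le t-t'$. Therefore
\[
\|\tilde V-V\|_{\HS}^2\le T\Delta_M\sum_na_n^2\le2h\psi.
\]

The variable $W=\Lambda+\sum_n(r_n-\bar r)S_n$ is centered, and
\[
W=I_2(\tilde A),\qquad\tilde A=\tfrac12\big(\Gamma\tilde V+(\Gamma\tilde V)^*\big)+\tilde V^*D\tilde V,\qquad S=\E S+I_2(\tilde V^*\tilde V).
\]
Since $\|\Lambda\|_{L^2}=\|\Gamma\tilde V\|_{\HS}$ and $\|\tilde V^*D\tilde V\|_{\HS}\le Ch\sqrt\psi$, we get $\sigma:=\|W\|_{L^2}=\sqrt{\cI}(1+O(h))$. Put
\[
A^\circ=\frac{\tilde A}\sigma,\qquad B^\circ=\frac{\tilde V^*\tilde V}{\E S},\qquad F^\circ=\frac{I_2(A^\circ)}{1+I_2(B^\circ)}.
\]
By \eqref{dec}, the claimed identity holds with $1+\rho^\circ/2=\sigma\sqrt\psi/\E S=(1-\rho)^{-1/2}(1+O(h))$.

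The estimates above give $\|A^\circ\|_{\op}\le C\eps$ and $\|B^\circ\|_{\op}\le C\eps^2$, so Proposition \ref{quot} applies to $F^\circ$ with $\eta=\eps$. With $A,B$ as in \eqref{AB}, they also give $\|A^\circ-A\|_{\HS}\le C\sqrt h$ and $\|B^\circ-B\|_{\HS}\le C\eps\sqrt h$. Using $|\tr(X_1X_2X_3)|\le\|X_1\|_{\HS}\|X_2\|_{\HS}\|X_3\|_{\op}$ and $\|B\|_{\HS}\le C\eps$, we obtain
\[
|\tr(A^\circ)^3-\tr A^3|+|\tr(A^\circ B^\circ)-\tr(AB)|\le C\eps\sqrt h.
\]
So the polynomial attached to $F^\circ$ differs from $\frac\chi2(1+x^2)$ by $O(\eps\sqrt h)$, which completes the proof.
\end{proof}

\begin{theorem}\label{euler}
Let $*\in\{W,Kol,TV\}$ and $\tilde F=\sqrt\psi(\theta_0-\tilde\theta_{T,N,M})$.
\begin{itemize}
\item[(i)] If $\eps+\rho+\beta$ is small enough, then
\[
\Big|d_*(\tilde F,Z)-D_*\Big(\frac\eps2(1+x^2)-\frac\rho2x-\beta\Big)\Big|\le C(\eps+\rho+\beta)^2,
\]
and
\[
d_*(\tilde F,Z)\asymp\frac1{\sqrt T\,N^{\alpha/d+1/2}}+\frac1{TN^{2\alpha/d}}+\frac{T^{3/2}N^{3\alpha/d+1/2}}M.
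\]
\item[(ii)] Along any sequence with $\tau\to\infty$ and $M\to\infty$, $\tilde F$ converges in law to $Z$ if and only if $T^{3/2}N^{3\alpha/d+1/2}/M\to0$.
\end{itemize}
\end{theorem}

\begin{proof}
Since $h\asymp\eps\beta$, Lemma \ref{reduce} applies under the hypothesis of (i), and all its error terms are $O((\eps+\rho+\beta)^2)$. So is $\chi-\eps$. Lemma \ref{dist} now gives (i), because the polynomial $g$ in (i) has $|g|=|\eps/2-\beta|+\rho/2+\eps/2\asymp\eps+\rho+\beta$.

Sufficiency in (ii) follows from (i). For necessity, suppose that $\beta\to\beta_*\in(0,\infty]$ along a subsequence. If $\beta_*<\infty$, then $h\to0$, and Lemma \ref{reduce} shows that $\tilde F$ converges in law to $Z+\beta_*$.

If $\beta_*=\infty$, consider the numerator $X=\Lambda+\sum_nr_nS_n$ in \eqref{dec}. From $r_n\asymp\min(s_n,1)$ and \eqref{ESlow} we get $\E X\ge c\psi\min(h,1)$. Also $\Var\Lambda\le\E S\le\psi$. Since $0\le\E[v_n(t_i)v_n(t_j)]\le e^{-|i-j|s_n}/(2\theta_0a_n)$, Wick's formula gives
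\[
\Var S_n\le\frac{Ms_n^2\coth s_n}{2\theta_0^4}\le CMs_n(1+h).
\]
The $S_n$ are independent, so Chebyshev's inequality yields
\[
\PP(\tilde F\le0)=\PP(X\le0)\le\frac C{\psi\min(h,1)^2}+\frac{C(1+h)}\psi\le C\Big(\frac1{\beta^2}+\frac1\psi+\frac1{NM}\Big)\to0.
\]
In neither case does $\tilde F$ converge to $Z$.
\end{proof}

In particular, the weaker condition $T^3N^{6\alpha/d}/M^2\to0$, which appears in Theorem 4.5 of the arXiv version of \cite{CDK}, does not suffice when $N\to\infty$.

\subsection{Optimal rate without a condition on the time step}

Under a parameter $\vartheta\ge0$, and with $s=\vartheta a_n\Delta_M$, the conditional law of $v_n(t_i)$ given $v_n(t_{i-1})=x$ is Gaussian with mean $e^{-s}x$ and variance $\Delta_M(1-e^{-2s})/(2s)$. Define, by continuity at $s=0$,
\[
f_0(s)=\log\frac{2s}{1-e^{-2s}},\qquad f_1(s)=\frac s2\coth\frac s2,\qquad f_2(s)=\frac s2\tanh\frac s2,\qquad f_3(s)=s.
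\]
We have the identity
\[
\frac{2s}{1-e^{-2s}}(y-e^{-s}x)^2=f_1(s)(y-x)^2+f_2(s)(y+x)^2+s(y^2-x^2),
\]
whose last term telescopes along a path. Up to a constant, the log-likelihood is therefore $\ell=(L-q)/2$, where
\[
L(\vartheta)=M\sum_nf_0(\vartheta a_n\Delta_M),\qquad q(\vartheta)=\frac1{\Delta_M}\sum_n\sum_{j=1}^3f_j(\vartheta a_n\Delta_M)\,q_{n,j},
\]
\[
q_{n,1}=\sum_{i=1}^M\big(v_n(t_i)-v_n(t_{i-1})\big)^2,\qquad q_{n,2}=\sum_{i=1}^M\big(v_n(t_i)+v_n(t_{i-1})\big)^2,\qquad q_{n,3}=v_n(T)^2.
\]
As $\vartheta\to\infty$, $L$ grows logarithmically and $q$ grows at least linearly, almost surely. So $\ell$ attains its maximum on $[0,\infty)$. Let $\check\theta_{T,N,M}$ be the smallest maximizer. Adding up the information in the Gaussian transitions gives the Fisher information of the sample,
\begin{equation}\label{J}
\cJ=\sum_n\left[\frac{2s_n}{e^{2s_n}-1}\,\E S_n+\frac M{2\theta_0^2}\Big(1-\frac{2s_n}{e^{2s_n}-1}\Big)^2\right].
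\end{equation}
We study $\check F=\sqrt{\cJ}(\theta_0-\check\theta_{T,N,M})$.

The standardized $\zeta_{n,i}$ form a standard Gaussian vector $\xi$ in $\mathcal H=\R^{NM}$. Write $q(\vartheta)=\xi^\top P(\vartheta)\xi$. For $\vartheta\ge0$ the matrix $P(\vartheta)$ is symmetric and positive definite, and $P(\theta_0)=\Id$. Put $P_j=P^{(j)}(\theta_0)$. Likelihood ratios have mean one, so
\begin{equation}\label{logdet}
L(\vartheta)-L(\theta_0)=\log\det P(\vartheta).
\end{equation}
In particular $L'(\theta_0)=\tr P_1$, $\ell'(\theta_0)=-\frac12I_2(P_1)$ and $\cJ=\frac12\tr P_1^2$.

\begin{lemma}\label{matrices}
Let $\tau\ge1$ and $M\ge1$.
\begin{itemize}
\item[(i)] $0\le P_1\le C\,\Id$ and $\cJ\asymp\tr P_1\asymp N\min(M,\tau)$.
\item[(ii)] For complex $\vartheta$ with $|\vartheta-\theta_0|\le\theta_0/2$,
\[
\|P'(\vartheta)\|_{\op}\le C,\qquad\|P'(\vartheta)\|_{\HS}^2+|\tr P'(\vartheta)|+|L'(\vartheta)|\le C\cJ.
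\]
\item[(iii)] For real $\vartheta$ we have $P'(\vartheta)\ge cP_1$ if $\vartheta\ge\theta_0/2$, and $0\le P'(\vartheta)\le CP_1$ if $0\le\vartheta\le\theta_0$. Moreover $L'\ge0$ on $[0,\infty)$, and $L'\le C\cJ$ on $[\theta_0,\infty)$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $f_3'=1$ and
\[
f_0'(s)=\frac1s-\frac2{e^{2s}-1},\qquad f_1'(s)=\frac{\sinh s-s}{2(\cosh s-1)},\qquad f_2'(s)=\frac{\sinh s+s}{2(\cosh s+1)}.
\]
These three functions are holomorphic for $\Re s>0$ and positive for $s>0$. In the sector $|\arg s|\le\pi/6$ they are equivalent to $1$, $s/6$, $s/2$ at zero, and to $1/s$, $1/2$, $1/2$ at infinity. Hence, in this sector,
\begin{equation}\label{sector}
|f_0'(s)|\le\frac C{1+|s|},\qquad|f_1'(s)|,\ |f_2'(s)|\le C\min(|s|,1),
\end{equation}
and matching lower bounds hold for $s>0$.

For $s>0$ we have $f_1\asymp1+s$ and $f_2\asymp\min(s^2,s)$, so $0\le sf_j'(s)\le Cf_j(s)$ for $j=1,2,3$. The forms $q_{n,j}$ are nonnegative, whence $0\le P_1\le C\,\Id$. It follows that
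\[
\cJ\le C\tr P_1,\qquad\tr P_1=\frac M{\theta_0}\sum_ns_nf_0'(s_n)\asymp M\sum_n\min(s_n,1)\asymp N\min(M,\tau).
\]
For the lower bound on $\cJ$, take $n\ge N/2$ in \eqref{J}. If $M\ge2$ and $s_n\le1$, the first term is at least $cMs_n$ by \eqref{ESlow}. Otherwise $s_n\ge c$, because $\tau\ge1$, and the second term is at least $cM$. This proves (i). Part (iii) follows from (i) and the two-sided form of \eqref{sector}.

The disc in (ii) lies in the sector. So \eqref{sector} gives $|L'(\vartheta)|\le CL'(\theta_0)$, and $-CP_1\le X\le CP_1$ when $X$ is the real or the imaginary part of $P'(\vartheta)$. This bounds $\|X\|_{\op}$ and $|\tr X|$. It also gives $\tr X^2\le C^2\tr P_1^2$, since $\tr((CP_1-X)(CP_1+X))\ge0$.
\end{proof}

The function $\ell$ need not be concave. We locate its maximum through Hellinger affinities, in the manner of Ibragimov and Has'minskii \cite{IH}.

\begin{lemma}\label{tail}
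Let $\tau\ge1$, $M\ge1$ and $p\ge1$. If $\cJ$ is large enough, depending on $p$, then
\[
\E\big[(1+|\check F|)^p\one_{\{|\check F|>\cJ^{1/8}\}}\big]\le C_p\,\cJ^{1+p/2}e^{-c\cJ^{1/4}}.
\]
\end{lemma}

\begin{proof}
For $\vartheta\ge0$ let $\cZ(\vartheta)=e^{\ell(\vartheta)-\ell(\theta_0)}$ and $y=|\vartheta-\theta_0|$. If $\pi_j$ are the eigenvalues of $P(\vartheta)$, a Gaussian integration gives
\[
\E\cZ(\vartheta)^{1/2}=\prod_j\Big(1+\frac{(\pi_j-1)^2}{4\pi_j}\Big)^{-1/4}.
\]
By Lemma \ref{matrices}(iii), $P(\vartheta)-\Id\ge cyP_1$ if $\vartheta\ge\theta_0$, and $\Id-P(\vartheta)\ge cyP_1$ if $\vartheta\le\theta_0$. By the min-max principle, the eigenvalues $\lambda_j\in[0,C]$ of $P_1$ can be ordered so that $|\pi_j-1|\ge cy\lambda_j$. Since $\pi_j\le1+|\pi_j-1|$ and $x^2/(1+x)$ increases on $[0,\infty)$,
\[
\frac{(\pi_j-1)^2}{4\pi_j}\ge c\lambda_j^2\frac{y^2}{1+y}.
\]
Now \eqref{concave} and $\sum_j\lambda_j^2=2\cJ$ give
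\[
\|\cZ(\vartheta)^{1/4}\|_{L^2}\le\omega(y):=\Big(1+\frac{cy^2}{1+y}\Big)^{-c\cJ}.
\]

At the maximizer, $\cZ\ge1$. On $[\theta_0,\infty)$ we have $\ell'\le L'/2\le C\cJ$. So $\check\theta_{T,N,M}\ge\theta_0+y$ implies
\[
1\le\cZ(\theta_0+y)^{1/4}+C\cJ\int_{\theta_0+y}^\infty\cZ(\vartheta)^{1/4}d\vartheta.
\]
On $[0,\theta_0]$ we have $-\ell'\le q'/2\le C\xi^\top P_1\xi$. So $\check\theta_{T,N,M}\le\theta_0-y$ implies $y\le\theta_0$ and
\[
1\le\cZ(\theta_0-y)^{1/4}+C\,\xi^\top P_1\xi\int_0^{\theta_0-y}\cZ(\vartheta)^{1/4}d\vartheta.
\]
As $\|\xi^\top P_1\xi\|_{L^2}\le C\cJ$, the Markov and Cauchy--Schwarz inequalities yield
\[
\PP(|\check\theta_{T,N,M}-\theta_0|\ge y)\le2\omega(y)+C\cJ\int_y^\infty\omega(r)\,dr.
\]
For $y\ge\cJ^{-3/8}$ we have $\omega(y)^{1/2}\le e^{-c\cJ^{1/4}}$. For large $\cJ$ we also have $\omega(y)^{1/2}\le C_p(1+y)^{-p-2}$. So for such $y$ the probability is at most $C_p\cJ e^{-c\cJ^{1/4}}(1+y)^{-p-1}$. Integrating this tail bound proves the lemma.
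\end{proof}

\begin{theorem}\label{exact}
Uniformly over all $T,N,M$ with $TN^{2\alpha/d}\ge1$ and $M\ge1$, we have $\check F\in\cE(\cJ^{-1/2},g)$, where
\[
g(x)=\cJ^{-3/2}\Big[\tfrac16\tr P_1^3+\big(\tfrac13\tr P_1^3-\tfrac14\tr(P_1P_2)\big)x^2\Big].
\]
For $*\in\{W,Kol,TV\}$, as soon as $N\min(M,TN^{2\alpha/d})$ is large enough,
\[
d_*\big(\sqrt{\cJ}(\theta_0-\check\theta_{T,N,M}),Z\big)=D_*(g)+O(\cJ^{-1})\asymp\frac1{\sqrt{NM}}+\frac1{\sqrt T\,N^{\alpha/d+1/2}}.
\]
If $\tau\to\infty$ and $TN^{2\alpha/d}/M\to0$, then $\cJ\sim\psi$, so that $\sqrt\psi(\theta_0-\check\theta_{T,N,M})$ converges in law to $Z$.
\end{theorem}

\begin{proof}
Take $\eta=\cJ^{-1/2}$, $\vartheta_x=\theta_0-\eta x$ and $U(x)=-\eta\,\ell'(\vartheta_x)$. Then $U(x)=I_2(A(x))-m(x)$ with
\[
A(x)=\frac\eta2P'(\vartheta_x),\qquad m(x)=\frac\eta2\big(L'(\vartheta_x)-\tr P'(\vartheta_x)\big).
\]
We check the hypotheses of Proposition \ref{root}. Lemma \ref{matrices}(ii) gives (a) for a large constant $K\ge2/\theta_0$. Differentiating \eqref{logdet} gives
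\[
L''(\theta_0)=\tr P_2-\tr P_1^2,\qquad L'''(\theta_0)=\tr P_3-3\tr(P_1P_2)+2\tr P_1^3.
\]
Together with $L'(\theta_0)=\tr P_1$ and $\tr P_1^2=2\cJ$, this proves (b). If $\eta$ is small and $|\check F|\le\eta^{-1/4}$, the maximizer is positive, so $U(\check F)=0$. Lemma \ref{tail} completes (c).

The formula for $g$ follows from \eqref{gformula} and
\[
\tr A(0)^3=\frac{\eta^3}8\tr P_1^3,\quad\tr(A(0)A'(0))=-\frac{\eta^3}4\tr(P_1P_2),\quad m''(0)=\eta^3\Big(\tr P_1^3-\frac32\tr(P_1P_2)\Big).
\]
We know that $|g|\le C\eta$. Since $P_1\ge0$, the Cauchy--Schwarz inequality gives $\tr P_1^3\ge(\tr P_1^2)^2/\tr P_1\ge c\cJ$, so $g(0)\ge c\eta$. Lemmas \ref{dist}(i) and \ref{matrices}(i) now give the rate.

Finally, for $h\le1$, formula \eqref{J} gives $\cJ=\E S+O(h\psi)$. By \eqref{ES} this equals $\psi(1+O(\rho+h))$.
\end{proof}

For example, take $\alpha=d=1$, $T$ fixed and $N\to\infty$. To have the limit law of the continuous MLE, $\tilde\theta_{T,N,M}$ needs $M\gg N^{7/2}$, whereas $M\gg N^2$ suffices for $\check\theta_{T,N,M}$. With the normalization $\sqrt{\cJ}$, the latter already attains the Berry--Esseen rate $N^{-3/2}$ when $M\asymp N^2$.

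\section{Appendix}

Obtaining the law of a ratio, or of the root of an equation $U(x)=0$, by inverting the transform of $U(x)$ is a classical idea of Geary \cite{Ge} and Daniels \cite{Da}. The passage through the point process of roots is in the spirit of Skovgaard \cite{Sk}. We give the full argument because we need constants that depend only on the bounds in the hypotheses.

\begin{proof}[Proof of Proposition \ref{root}]
Fix $k$ and $p$. In this proof, constants depend only on $K,k,p,K_{k,p}$ and on the displayed indices, and $\eta$ is small in terms of these.

\medskip\noindent\emph{Step 1: expansion of the transform.} Define
\[
\Psi(u,w)=-\eta u\,m(w/\eta)+\frac12\sum_{l\ge2}\frac{(2u)^l}l\,\eta^{2-l}\tr A(w/\eta)^l.
\]
By (a), $|\tr A(x)^l|\le K^l\eta^{l-2}$. So $\Psi$ is holomorphic and bounded by $1$ for $|u|\le1/(4K)$, $|w|\le1/K$. Also $\Psi(0,w)=0$. By (b), its expansion in homogeneous polynomials is $\Psi=u^2/2-uw+\sum_{l\ge3}\Psi_l$, and
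\[
\eta\Psi_3(z,x)=b_1z^3+b_2z^2x-b_3zx^2,
\]
where $b_1=\frac43\tr A(0)^3$, $b_2=2\tr(A(0)A'(0))$ and $b_3=\frac12m''(0)$.

Set
\[
\Xi(\zeta;z,x)=-\frac{\partial_w\Psi(\zeta z,\zeta x)}{\zeta z}\exp\Big(\sum_{l\ge3}\zeta^{l-2}\Psi_l(z,x)\Big).
\]
The function $-\partial_w\Psi(u,w)/u$ is holomorphic, equals $1$ at the origin, and is bounded by $C$ on the bidisc of half the size. By Cauchy's estimates, $\Xi$ is holomorphic in $\zeta$ for $|\zeta|\le c(1+|z|+|x|)^{-3}$, and there both $\Xi$ and the sum in the exponent are bounded by $C$. The Taylor coefficients $\Xi_j(z,x)$ in $\zeta$ are real polynomials of degree at most $3j$, with coefficients bounded in terms of $K$ and $j$. We have $\Xi_0=1$ and
\begin{equation}\label{Xi1}
\eta\,\Xi_1(z,x)=b_1z^3+b_2(z^2x-z)-b_3(zx^2-2x).
\end{equation}
Since $\eta R^3=\eta^{1/4}$ is small, Cauchy's estimates also give, for $|x|\le R$ and $|z|\le2R$,
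\begin{equation}\label{taylor}
\Big|\Xi(\eta;z,x)-\sum_{j=0}^k\eta^j\Xi_j(z,x)\Big|\le C\eta^{k+1}(1+|z|+|x|)^{3k+3}.
\end{equation}

For real $x$ let $\cM(z,x)=\E e^{zU(x)}$ and $\cK(z,x)=-z^{-1}\partial_x\cM(z,x)$. In the range of \eqref{taylor}, formula \eqref{laplace} gives $\cM(z,x)=\exp(\eta^{-2}\Psi(\eta z,\eta x))$. Hence
\begin{equation}\label{central}
\cK(z,x)=\Xi(\eta;z,x)\,e^{z^2/2-zx},\qquad\cM(x,x)\le Ce^{-x^2/2}.
\end{equation}

\medskip\noindent\emph{Step 2: decay on vertical lines.} Let $x,\sigma\in[-R,R]$ and $z=\sigma+iy$ with $y\in\R$. By Cauchy's estimates, $\|A'(x)\|_{\HS}+|m''(x)|\le C\eta$. So the eigenvalues $\lambda_j$ of $A(x)$ satisfy $\sum_j\lambda_j^2\ge1/4$, and $|2\sigma\lambda_j|\le1/2$ by (a). Fix an integer $l\ge2$. Once $K^2\eta^2\le1/(16l)$, \eqref{laplace} and \eqref{concave} give
\begin{equation}\label{decay}
|\cM(z,x)|\le\cM(\sigma,x)\prod_j(1+y^2\lambda_j^2)^{-1/4}\le\cM(\sigma,x)\Big(1+\frac{y^2}{16l}\Big)^{-l}.
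\end{equation}
Taking $\sigma=0$ shows that $U(x)$ has a density bounded by $C$. Next, $\cK(z,x)=-\E[U'(x)e^{zU(x)}]$. Computing this in an eigenbasis of $A(x)$, we get
\[
\cK(z,x)=\cM(z,x)\Big[m'(x)-2z\tr\big(A'(x)A(x)(\Id-2zA(x))^{-1}\big)\Big].
\]
The inverse has norm at most $2$. So $\cK$ is holomorphic in $z$ on the strip, and
\begin{equation}\label{Kbound}
|\cK(z,x)|\le C(1+|z|)\,|\cM(z,x)|.
\end{equation}

\medskip\noindent\emph{Step 3: inversion.} Let $H(x)=\PP(U(x)\le0)$ for $|x|<R$. Laplace inversion gives
\[
1-H(x)=\frac1{2\pi}\int_\R\frac{\cM(1+iy,x)}{1+iy}\,dy.
\]
By \eqref{decay} and \eqref{Kbound}, we may differentiate under the integral and then move the line of integration to $\Re z=x$:
\[
H'(x)=\frac1{2\pi}\int_\R\cK(x+iy,x)\,dy.
\]
On this line $e^{z^2/2-zx}=e^{-(x^2+y^2)/2}$. For $|y|\le R$ we use \eqref{taylor} and \eqref{central}. By \eqref{central}--\eqref{Kbound}, the range $|y|>R$ contributes at most $C_l(1+|x|)\varphi(x)R^{2-2l}$, and we take $l=2k+3$. Extending the Gaussian integrals of the $\Xi_j$ from $|y|\le R$ to $\R$ costs at most $C\eta^{k+1}(1+|x|)^{3k}\varphi(x)$. With $p_j(x)=\E\,\Xi_j(x+iZ,x)$, a real polynomial, we obtain
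\begin{equation}\label{local}
\Big|H'(x)-\Big(1+\sum_{j=1}^k\eta^jp_j(x)\Big)\varphi(x)\Big|\le C\eta^{k+1}(1+|x|)^{3k+3}\varphi(x),\qquad|x|<R.
\end{equation}
By \eqref{Xi1}, $\eta p_1(x)=b_1(x^3-3x)+(b_2-b_3)(x^3-2x)$. Thus $\eta p_1\varphi=(g\varphi)'$ for $g=b_1(1-x^2)+(b_3-b_2)x^2$, which is \eqref{gformula}.

\medskip\noindent\emph{Step 4: from $H$ to the law of $F$.} Let $\Upsilon$ be the supremum of $|I_2(A(x))|$ over the complex disc $|x|\le1/(2K\eta)$. By Cauchy's formula, $\Upsilon$ is at most twice the average of $|I_2(A(x))|$ over the circle $|x|=1/(K\eta)$. So (a) and hypercontractivity give $\|\Upsilon\|_{L^q}\le C_q$ for all $q\ge2$. The event $\Omega_0=\{\Upsilon<R/2\}$ therefore satisfies $\PP(\Omega_0^c)\le C_q\eta^{q/4}$.

On $[-R,R]$ we have $|U'+1|\le C\eta(\Upsilon+R)$. Hence on $\Omega_0$ we have $U'\le-1/2$ there, and $|U(0)|<R/2$. On this event $U$ has exactly one zero in $[-R,R]$, and this zero is interior. It equals $F$ if $|F|\le R$.

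On the whole probability space, let $\mathcal N$ be the number of zeros of $U$ in $[-R,R]$. Since $R\le1/(4K\eta)$, Jensen's formula gives
\[
\mathcal N\log2\le\log(\Upsilon+K/\eta)-\log|U(0)|.
\]
As $U(0)$ has a bounded density and unit variance, $\|\mathcal N\|_{L^2}\le C/\eta$.

Let $\nu$ be the distributional derivative of $x\mapsto\one_{\{U(x)\le0\}}$ on $(-R,R)$. It is a random signed measure of total variation at most $\mathcal N$, and $\E\nu=H'(x)\one_{\{|x|<R\}}dx$ by Fubini's theorem. On $\Omega_0$ it is the unit mass at the zero of $U$. Comparing $\nu$ with the unit mass at $F$ and taking expectations, we get
\[
\|\cL(F)-\E\nu\|_{(p)}\le(1+R)^p\,\E\big[(1+\mathcal N)\one_{\Omega_0^c}\big]+2\,\E\big[(1+|F|)^p\one_{\{|F|>R\}}\big].
\]
The first term is $O(\eta^{k+1})$ by the Cauchy--Schwarz inequality, with $q$ large. The second is $O(\eta^{k+1})$ by (c). Finally, integrate \eqref{local} against $(1+|x|)^p$, and note that the approximating measure has weighted variation $O(\eta^{k+1})$ outside $(-R,R)$. This proves \eqref{edge}.
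\end{proof}

\begin{proof}[Proof of Proposition \ref{quot}]
Let $X=1+I_2(B)$ and $F=I_2(A)/X$. Take $A(x)=A-xB$ and $m(x)=x$, so that $U(F)=0$. Since $\|B\|_{\HS}^2\le\|B\|_{\op}\tr B\le K\eta^2$, hypotheses (a) and (b) of Proposition \ref{root} hold with $2K$ in place of $K$.

If $\lambda_j$ are the eigenvalues of $B$, then $X=\sum_j\lambda_j\xi_j^2$. Let $q\ge1$ be an integer, and suppose that $2K\eta^2\le1/(q+1)$. By \eqref{concave},
\[
\E X^{-q}=\frac1{(q-1)!}\int_0^\infty y^{q-1}\prod_j(1+2y\lambda_j)^{-1/2}dy\le\frac1{(q-1)!}\int_0^\infty y^{q-1}\Big(1+\frac y{q+1}\Big)^{-q-1}dy.
\]
The last integral is finite and depends only on $q$. By the Cauchy--Schwarz inequality and hypercontractivity, each moment of $F$ is therefore bounded once $\eta$ is small enough. Markov's inequality gives (c), and \eqref{gformula} gives the stated polynomial.
\end{proof}

\end{document}
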